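# Sharp fluctuation bounds for the Halpern-type proximal point algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many times the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n$ can move by a distance $\varepsilon$. We work with maximal monotone operators in real Hilbert spaces, without error terms. The points $u$ and $x_0$ lie within distance one of a zero, $\alpha_n\downarrow0$, $\sum\alpha_n=\infty$, and $\{r_n\}$ is nondecreasing. A bound independent of the operator and the space exists if and only if the parameters satisfy a growth condition. For $\alpha_n=1/(n+2)$ this condition is $r_{2n}=O(r_n)$. If moreover $r_n=(n+1)^\gamma$, the worst case has exact order $\varepsilon^{-\max\{2,1+\gamma\}}$. For $\gamma=1$, rounding the parameters to powers of two raises the order from $\varepsilon^{-2}$ to $\varepsilon^{-3}$. For convex minimization, either the order is $\varepsilon^{-2}$ or there is no uniform bound.

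Key Words: Maximal monotone operator; Halpern-type algorithm; Fluctuation; Resolvent; Lower bound.

Mathematics Subject Classification: Primary 47H05, 47J25; Secondary 90C25.

## 1 Introduction-Preliminaries

Throughout, $H$ is a real Hilbert space and $A\subset H\times H$ is a maximal monotone (equivalently, m-accretive) operator with a zero. Its resolvents $J_r=(I+rA)^{-1}$, $r>0$, are nonexpansive on $H$. We refer to [3] for the basic theory. The Halpern-type proximal point algorithm of Kamimura and Takahashi [8] and Xu [14] is

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\quad n\ge0.\tag{1.1}$$

Wang, Cho and Qin [13] considered the version with errors

$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}(x_n+e_{n+1})+\gamma_nPf_n,\qquad \alpha_n+\beta_n+\gamma_n=1,$$

where $P$ is a nonexpansive retraction and $\{f_n\}$ is bounded. In a class of Banach spaces containing the Hilbert spaces, they proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\to\infty$ and $\sum(\gamma_n+\|e_{n+1}\|)<\infty$. The choice $P=I$, $e_n=0$, $f_n=J_{r_n}x_n$ gives (1.1). Their theorem requires no relation between $\{\alpha_n\}$ and $\{r_n\}$.

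We ask how far this convergence can be made uniform in the operator. An interval of integers $[m,n]$ is an *$\varepsilon$-fluctuation* of $x=\{x_n\}$ if $\|x_n-x_m\|\ge\varepsilon$. Let $N_\varepsilon(x)$ be the largest number of $\varepsilon$-fluctuations that overlap at most in endpoints. A sequence converges strongly exactly when all these numbers are finite. For fixed parameter sequences, put

$$\mathcal N(\varepsilon)=\sup N_\varepsilon(x).$$

The supremum is over all $H$, $A$ and all sequences (1.1) with $\|u-z\|\le1$ and $\|x_0-z\|\le1$ for some $z\in A^{-1}(0)$.

For ergodic averages of linear contractions in Hilbert space, the square function inequality of Jones, Ostrovskii and Rosenblatt [7] gives $O(\varepsilon^{-2})$ fluctuations. Avigad and Rute [1] obtained bounds for such averages in uniformly convex spaces. For Halpern-type proximal algorithms, Kohlenbach [9], Leuştean and Pinto [11] and Pinto [12] found rates of metastability that are uniform in the operator. Such a rate bounds, for each $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, some $n$ for which $\{x_n,\dots,x_{n+g(n)}\}$ has diameter at most $\varepsilon$. A fluctuation bound is stronger information; see Kohlenbach and Safarik [10].

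We show that the strong convergence theorems of [13] cannot in general be strengthened to a uniform fluctuation bound. We also find exactly when this is possible for (1.1) in Hilbert spaces, under the following standing assumption:

**(H)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{r_n\}\subset(0,\infty)$ is nondecreasing.

For $n\ge1$, put

$$a_n=\alpha_{n-1},\qquad \lambda_n=\frac{r_n}{a_n},\qquad w_n=\prod_{k=1}^n(1-a_k)^{-1},$$

and let $w_0=1$, $\lambda_0=\lambda_1/2$. Then $\lambda_n\uparrow\infty$. For $\nu>0$, the growth condition is:

**(G$_\nu$)** There is $K$ such that $\lambda_n/\lambda_m\le K(w_n/w_m)^\nu$ whenever $m\le n$.

We prove that $\mathcal N$ is finite if and only if (G$_\nu$) holds for some $\nu$. In that case $\mathcal N(\varepsilon)=O(\varepsilon^{-\max\{3,\nu\}})$, and this exponent is best possible for every $\nu\ge2$. The main construction, Theorem 2.2, attains the exponent $3$.

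Several ingredients come from earlier work. Splitting into dyadic blocks is standard for variational inequalities [7]. Comparison with the resolvent curve and velocity estimates are familiar from Tikhonov regularization [4]. Theorem 2.4 uses the idea of Hundal [6] of turning a vector by many small projections, with the Gaussian vectors of Bauschke and Tung [2].

We write $y_n=J_{r_n}x_n$, so that

$$y_n=J_{r_n}\big(a_nu+(1-a_n)y_{n-1}\big),\quad n\ge1.\tag{1.2}$$

A closed ball centered at a zero and containing $u$ and $x_0$ contains all $x_n$ and $y_n$. If its radius is $d$, then $\|x_{n+1}-y_n\|\le2d\alpha_n$. The *length* of a sequence $q$ on $[m,n]$ is $\sum_{m<k\le n}\|q_k-q_{k-1}\|$. The constants $c,C>0$ depend only on the parameter sequences and $\nu$, and $\asymp$ refers to $\varepsilon\to0$.

Three lemmas will be used. The first is a classical computation; compare [5].

**Lemma 1.1.** *Let $p(t)=J_t0$ and $z\in A^{-1}(0)$. Then $\|p(t)\|\le\|z\|$, and*

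$$\|p(t)-p(s)\|^2\le\frac{t-s}{t+s}\big(\|p(t)\|^2-\|p(s)\|^2\big),\quad 0<s<t.$$

**Proof.** We have $-p(t)/t\in Ap(t)$. Monotonicity gives $\langle p(t),z-p(t)\rangle\ge0$ and $\langle tp(s)-sp(t),p(t)-p(s)\rangle\ge0$. Expanding these inequalities gives the two claims. ∎

**Lemma 1.2.** *If $n\ge1$, $z_{n-1}\in H$ and $v_n\in Az_n$, then*

$$\|y_n-z_n\|\le(1-a_n)\|y_{n-1}-z_{n-1}\|+a_n\Big\|\frac{z_n-z_{n-1}}{a_n}+\lambda_nv_n+z_{n-1}-u\Big\|.$$

**Proof.** Compare (1.2) with $z_n=J_{r_n}(z_n+r_nv_n)$ and use nonexpansiveness. ∎

We call the vector in the last norm the *defect* at step $n$.

**Lemma 1.3.** *Under (H), $\mathcal N\big(1/(2\sqrt M)\big)\ge M$ for each integer $M\ge1$, even if only gradients of convex quadratic functions are allowed.*

**Proof.** On $\mathbb R^M$ let $A$ be diagonal with entries $c_i>0$, and let $u=x_0=M^{-1/2}(1,\dots,1)$. The coordinates evolve independently. The $i$-th coordinate of $x_n$ tends to $0$ as $n\to\infty$, and for fixed $n$ it tends to $M^{-1/2}$ as $c_i\to0$. So we can choose $c_1,\dots,c_M$ successively such that the coordinates fall from above $\frac34M^{-1/2}$ to below $\frac14M^{-1/2}$ on disjoint intervals. ∎

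## 2 Main results

**Theorem 2.1.** *If (H) and (G$_\nu$) hold, then $\mathcal N(\varepsilon)\le C\varepsilon^{-\max\{3,\nu\}}$ for $0<\varepsilon\le1$.*

**Proof.** Discarding finitely many terms, we may assume $\alpha_0\le1/2$. Translating, we may assume $u=0$. All iterates considered below lie in the unit ball about $z$, so their norms are at most $2$. Since

$$\|x_{n+1}-x_{m+1}\|\le\|y_n-y_m\|+2|\alpha_n-\alpha_m|,\tag{2.1}$$

we have $N_\varepsilon(x)\le N_{\varepsilon/2}(y)+1+4/\varepsilon$. It therefore suffices to treat $y$.

*Step 1: blocks and comparison sequences.* Let $n_j$ be the first index with $w_{n_j}\ge2^j$. Put $I_j=[n_j,n_{j+1}]$ and $\Lambda_j=\lambda_{n_j}$. Then

$$2^j\le w_{n_j}<2^{j+1},\qquad \Lambda_{j+1}\le C\Lambda_j,\qquad c\le\sum_{n_j<n\le n_{j+1}}a_n\le C.\tag{2.2}$$

The last bounds hold because these sums are positive and tend to $\log2$.

Put $p_n=p(\lambda_n)$ and $\delta_j=(\|p_{n_{j+1}}\|^2-\|p_{n_j}\|^2)^{1/2}$. By Lemma 1.1, $\sum\delta_j^2\le1$. Since $(t-s)/(t+s)\le\log(t/s)$, that lemma and the Cauchy–Schwarz inequality also show that $\{p_n\}$ has length at most $C\delta_j$ on $I_j$.

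The map $F_n=J_{r_n}((1-a_n)\,\cdot\,)$ is $(1-a_n)$-Lipschitz and fixes $p_n$. Let $y^0=y$. For $i\ge1$, define

$$y^i_{n_i}=p_{n_i},\qquad y^i_n=F_n(y^i_{n-1})\quad(n>n_i).$$

Each sequence $q=y^i$ satisfies

$$w_n\|q_n-p_n\|\le w_{n-1}\|q_{n-1}-p_{n-1}\|+w_{n-1}\|p_n-p_{n-1}\|.$$

Set $\rho_j=C_1\big(2^{-j}+\sum_{l\le j}2^{l-j}\delta_l\big)$ with a sufficiently large constant $C_1$. Then $\rho_j$ bounds both $\delta_j$ and the length of $\{p_n\}$ on $I_j$. Summing the preceding inequality, and using Young's convolution inequality, we obtain

$$\|y^i_n-p_k\|\le\rho_j\quad(n,k\in I_j,\ j\ge i),\qquad \sum_j\rho_j^2\le C.\tag{2.3}$$

The Lipschitz bounds for $F_n$ then give

$$\|y_n-y^i_n\|\le2^{i+1-j}\rho_i\quad(n\in I_j,\ j\ge i).\tag{2.4}$$

*Step 2: counting.* Suppose that $\mu\ge2$ and numbers $\sigma_i$ satisfy

$$\text{length of }y^i\text{ on }I_j\ \le\ \sigma_i2^{(\mu-1)(j-i)}\quad(0\le i\le j).\tag{2.5}$$

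We claim that

$$N_\varepsilon(y)\le C\varepsilon^{-2}+C\varepsilon^{-\mu}\sum_{i\ge0}\sigma_i\rho_{i+1}^{\mu-1}.\tag{2.6}$$

Call $I_j$ *active* if $\rho_j>\varepsilon/8$. There are at most $C\varepsilon^{-2}$ active blocks. Fix a nonoverlapping family of $\varepsilon$-fluctuations of $y$.

If both endpoints of a fluctuation $[m,n]$ lie in inactive blocks, then $\|p_n-p_m\|\ge\varepsilon/2$. By Lemma 1.1, this happens at most $4\varepsilon^{-2}$ times. For each active block, at most two fluctuations have an endpoint in it without being contained in it. The block $I_0$ contains at most $n_1$ fluctuations.

It remains to count the fluctuations inside active blocks $I_j$ with $j\ge1$. For such $j$, let $i$ be the largest index in $[1,j]$ with $2^{i-j}\rho_i\le\varepsilon/8$, and let $i=0$ if there is none. Then $i<j$ and

$$2^{j-i}<16\rho_{i+1}/\varepsilon.$$

On $I_j$ we have $\|y_n-y^i_n\|\le\varepsilon/4$, by (2.4) or because $y^0=y$. Hence $I_j$ contains at most $2\varepsilon^{-1}\sigma_i2^{(\mu-1)(j-i)}$ fluctuations. The sum of these bounds over all $j$ with a given $i$ is at most $C\varepsilon^{-\mu}\sigma_i\rho_{i+1}^{\mu-1}$. This proves (2.6).

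*Step 3: the velocity.* Let $q=y^i$ and $g_n=(q_n-q_{n-1})/r_n$. For $i\ge1$ put $m=n_i$ and $q_{m-1}=q_m$, so that $g_m=0$. For $i=0$ put $m=1$, so that $\|g_m\|\le C$. In both cases

$$v_n:=-g_n-q_{n-1}/\lambda_n\in Aq_n,\quad n\ge m.\tag{2.7}$$

With $d_n=1/\lambda_n-1/\lambda_{n+1}\ge0$, we have $v_{n+1}-v_n=(1-a_n)g_n-g_{n+1}+d_nq_n$. Monotonicity therefore gives

$$\|g_{n+1}\|^2\le\langle(1-a_n)g_n+d_nq_n,\ g_{n+1}\rangle.\tag{2.8}$$

It follows that $w_n\|g_{n+1}\|\le w_{m-1}\|g_m\|+2\sum_{k=m}^nw_kd_k$.

Let $\mu\ge\max\{2,\nu\}$. By (G$_\nu$), $\Lambda_j\le C2^{\mu(j-l)}\Lambda_l$ for $l\le j$. For $n_j\le n<n_{j+1}$ and $j\ge i$, we obtain

$$\|g_{n+1}\|\le C\sum_{l=i}^j\frac{2^{l-j}}{\Lambda_l}\le\frac{C\,2^{(\mu-1)(j-i)}}{\Lambda_j}.$$

When $i=0$, the term $l=0$ absorbs the contribution of $g_1$. By (2.2), $\sum_{n_j<n\le n_{j+1}}r_n\le C\Lambda_j$. Thus (2.5) holds with $\sigma_i=C$.

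Finally, take $\mu=\max\{3,\nu\}$. Then $\sum\rho_i^{\mu-1}\le C$ by (2.3), and (2.6) gives the theorem. ∎

The exponent $3$ is attained. Let $\langle\!\langle m\rangle\!\rangle$ denote the largest power of two not exceeding $m$.

**Theorem 2.2.** *For $\alpha_n=1/\langle\!\langle n+2\rangle\!\rangle$ and $r_n=\langle\!\langle n+1\rangle\!\rangle$, conditions (H) and (G$_2$) hold, and $\mathcal N(\varepsilon)\asymp\varepsilon^{-3}$.*

**Proof.** Condition (H) is clear. Since $a_n\ge1/(n+1)$, we have $w_n/w_m\ge(n+1)/(m+1)$, which gives (G$_2$). Theorem 2.1 yields the upper bound.

For $k\ge1$, *stage $k$* consists of the $2^k$ indices with $2^k\le n+1<2^{k+1}$. On this stage $a_n=2^{-k}$ and $\lambda_n=4^k$.

In the example, an anchor at distance $D$ holds one coordinate against a constraint. When $\lambda_n$ jumps, this coordinate lifts briefly and starts a rotation that makes about $D$ turns. We repeat this with $D^2$ separate rotations, keeping a zero within distance $3D$ of the anchor.

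*Step 1: the operator.* Fix a large integer $D$. For $\zeta=(\zeta^1,\zeta^2,\zeta^3)\in\mathbb R^3$, put

$$b=(b_1,b_2,0)=\big(\tfrac2{\sqrt3},\sqrt{\tfrac23},0\big),\qquad \Omega\zeta=\sqrt3\,(0,\zeta^3,-\zeta^2),\qquad \zeta^*=\big(\tfrac7{4b_1},0,0\big).$$

Then $\|\zeta^*\|<2$. Let

$$\Pi=\{(s,\zeta)\in\mathbb R\times\mathbb R^3: s\ge0,\ \langle b,\zeta\rangle\le\tfrac74\}.$$

Let $\varphi(s,\zeta)=D^{-2}\|\zeta-\zeta^*\|$ on $\Pi$, and $\varphi=+\infty$ elsewhere. Define

$$G(s,\zeta)=\big(\langle b,\zeta\rangle-\tfrac74,\ \Omega\zeta-sb\big)+\partial\varphi(s,\zeta).$$

The first term is affine with skew linear part. Using the outer normals $(0,b)$ and $(-1,0)$ of $\Pi$, we get two properties.

(a) If $s\ge0$ and $\|\eta\|\le D^{-2}$, then $(0,\eta)\in G(s,\zeta^*)$.

(b) If $(s,\zeta)\in\Pi$, $f\ge0$ and $fs=0$, then $G(s,\zeta)$ contains a point within $D^{-2}$ of $\big(\langle b,\zeta\rangle-\frac74-f,\ \Omega\zeta-sb\big)$.

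Let $H=\mathbb R\times(\mathbb R^3)^{D^2}$, with points $(s,\zeta_1,\dots,\zeta_{D^2})$. Let $G_j$ act as $G$ on $(s,\zeta_j)$, with all other components zero. For an integer $\kappa\ge1$, put $k_j=2j\kappa$ and

$$A=D\sum_{j=1}^{D^2}4^{-k_j}G_j.$$

The convex functions involved have a common point of continuity. So $A$ is an affine monotone map plus the subdifferential of a proper lower semicontinuous convex function, and it is maximal monotone. By (a), $z=(0,\zeta^*,\dots,\zeta^*)$ is a zero. Take $u=x_0=(-D,0,\dots,0)$, so that $\|u-z\|\le3D$.

Below, $o(1)$ refers to $\kappa\to\infty$ with $D$ fixed, and $C$ is an absolute constant. Fix $j$, write $k=k_j$, and put

$$X(s,\zeta)=(s,\zeta^*,\dots,\zeta^*,\zeta,0,\dots,0),$$

with $\zeta$ in the place of $\zeta_j$. We apply Lemma 1.2 on stages $l\in[k-\kappa,k]$, with points $z_n$ of this form for which $(s,\zeta)\in\Pi$ and $s\le1$.

We choose $v_n\in Az_n$ term by term. For $i<j$, use (a) with $\eta=-\zeta^*/(D4^{l-k_i})$. This is allowed for large $\kappa$, since $l-k_i\ge\kappa$, and it makes the $\zeta_i$-component of the defect zero. For $i>j$, use (b) with $f=0$. These terms contribute $o(1)$ to the defect, since $l-k_i\le-2\kappa$. Only the term $G_j$ remains to be chosen.

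*Step 2: the stages before $k$.* For $k-\kappa\le l<k$, take $z_n=X(0,0)$ and use (b) with $f=4^{k-l}-\frac74>0$. The defect has norm at most $1/D+o(1)$. The initial distance is at most $6D$, and the product of the factors $1-a_n$ over these stages is at most $e^{-\kappa}$. At the last index $n_*$ of stage $k-1$, we therefore have

$$\|y_{n_*}-X(0,0)\|\le1/D+o(1).\tag{2.9}$$

*Step 3: stage $k$.* We define a curve $\chi(\tau)=(s(\tau),\zeta(\tau))$ on $[0,\pi/D+1/4]\subset[0,1]$. For $t=D\tau\in[0,\pi]$, put

$$\begin{aligned}s&=\tfrac12\sin t+\tfrac18\sin2t,& b_1\zeta^1&=\tfrac34-\tfrac23\cos t-\tfrac1{12}\cos2t,\\ b_2\zeta^2&=\tfrac16(\cos t-\cos2t),& b_2\zeta^3&=\tfrac{\sqrt3}{12}(2\sin t-\sin2t).\end{aligned}$$

Then $\chi(0)=0$, $s\ge0$, and $\langle b,\zeta\rangle=\frac34-\frac12\cos t-\frac14\cos2t\le\frac32$. Differentiation in $\tau$ gives

$$\dot s=D\big(\tfrac34-\langle b,\zeta\rangle\big),\qquad\dot\zeta=D(sb-\Omega\zeta).$$

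On this piece put $f=0$. At its end, $s=0$, $b_1\zeta^1=\frac43$, $b_2\zeta^2=-\frac13$ and $\zeta^3=0$.

For $\theta=\tau-\pi/D\in(0,1/4]$, put

$$s=0,\qquad\zeta=e^{-\theta}e^{-D\theta\Omega}\zeta(\pi/D),\qquad f=\langle b,\zeta\rangle-\tfrac34.$$

Here $\frac34<e^{-1/4}\le\langle b,\zeta\rangle\le\frac53$. Thus on both pieces $\chi\in\Pi$, $f\ge0$ and $fs=0$. Moreover,

$$\dot\chi+D\big(\langle b,\zeta\rangle-\tfrac74-f,\ \Omega\zeta-sb\big)+(s+D,\zeta)=\begin{cases}\chi,&\tau<\pi/D,\\0,&\tau>\pi/D.\end{cases}\tag{2.10}$$

The norm of the right side has integral at most $C/D$.

Take $z_{n_*+i}=X(\chi(i2^{-k}))$ while $i2^{-k}\le\pi/D+1/4$, and use (b) with $f=f(i2^{-k})$. The curve $\chi$ is Lipschitz and is smooth on each of its two closed pieces. So the defect differs from (2.10) by at most $1/D+o(1)$, except at the step that crosses $\pi/D$. That step contributes $o(1)$ in Lemma 1.2. Summing, and using (2.9), we obtain

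$$\|y_n-z_n\|\le C/D+o(1)$$

for all these indices.

On the second piece, $(\zeta^2,\zeta^3)$ has norm $e^{-\theta}/\sqrt6>0.3$ and rotates with angular speed $\sqrt3D$. For large $D$ it makes at least $D/8$ half turns, and the endpoints of each are more than $0.6$ apart. Choose $D$ large and then $\kappa$ large. Since $\|x_{n+1}-y_n\|=o(1)$, each $j$ gives at least $D/8$ fluctuations of $x$ of size $1/2$.

The stages $k_j$ are disjoint, so $N_{1/2}(x)\ge D^3/8$. Replacing $A$ by $A(3D\,\cdot\,)/(3D)$ and dividing $u,x_0$ by $3D$ gives $\mathcal N(1/(6D))\ge D^3/8$ for all large $D$. As $\mathcal N$ is nonincreasing, the lower bound follows. ∎

Without the rounding, the same parameters give the exponent $2$. This is the case $\gamma=1$ of the next theorem.

**Theorem 2.3.** *For $\alpha_n=1/(n+2)$ and $r_n=(n+1)^\gamma$ with $\gamma\ge0$,*

$$\mathcal N(\varepsilon)\asymp\varepsilon^{-\max\{2,\,1+\gamma\}}.$$

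**Proof.** Put $\nu=1+\gamma$ and $\mu=\max\{2,\nu\}$. Then $w_n=n+1$ and $\lambda_n=(n+1)^\nu$ for $n\ge1$, so (G$_\nu$) holds.

*Upper bound.* We keep the notation of the proof of Theorem 2.1, where now $n_j=2^j-1$. By (2.3), (2.6) and the Cauchy–Schwarz inequality, it suffices to prove (2.5) with $\sum\sigma_i^2\le C$. Step 3 of that proof allows $\sigma_0=C$.

Fix $i\ge1$, and let $q=y^i$, $m=n_i$ and $\eta_n=\|q_n\|^2-\|p_m\|^2$. For $l\ge i$, put

$$S_l=\max_{n_l<n\le n_{l+1}}\lambda_n\|g_n\|,\qquad R_l=\sum_{k=i-1}^{l+1}\rho_k.$$

Let $n_l<n\le n_{l+1}$. By (2.7), $\lambda_nv_n=-q_n-(1-a_n)\lambda_ng_n$. Monotonicity at $q_n$ and $p=p(t)$ gives

$$(1-\lambda_n/t)\langle p,q_n-p\rangle+\|q_n-p\|^2\le S_l\|q_n-p\|.$$

For $t=2\lambda_n$ this implies $\|q_n\|^2-\|p\|^2\le4S_l\|q_n-p\|$. For $t=\lambda_n/2$ it implies $\|q_n\|^2-\|p\|^2\ge-2S_l\|q_n-p\|$.

Both values of $t$ lie in $[\Lambda_{l-1},\Lambda_{l+2}]$. Lemma 1.1 and (2.3) give $\|q_n-p\|\le2R_l$ and $\big|\|p\|^2-\|p_m\|^2\big|\le R_l^2$. Hence

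$$|\eta_n|\le R_l^2+8R_lS_l.\tag{2.11}$$

Next, $2r_{n+1}\langle q_n,g_{n+1}\rangle\le\eta_{n+1}-\eta_n$. So (2.8) implies, for $n\ge m$,

$$w_n^2\|g_{n+1}\|^2\le w_{n-1}^2\|g_n\|^2+c_n(\eta_{n+1}-\eta_n),\qquad c_n=\frac{w_n^2d_n}{r_{n+1}}.$$

We have $c_n=(n+1)^{2-2\nu}\psi(1/(n+1))$, where $\psi(t)=t^{-1}(1-(1+t)^{-\nu})(1+t)^{1-\nu}$ is smooth on $[0,1]$. Thus $c_n\le Cn^{2-2\nu}$ and $|c_{n+1}-c_n|\le Cn^{1-2\nu}$.

Since $g_m=0$ and $\eta_m=0$, summation by parts and (2.11) give

$$S_j^2\le C\sum_{l=i}^j4^{(\mu-1)(j-l)}(R_l^2+R_lS_l),\quad j\ge i.$$

Put $U_j=\max_{i\le l\le j}2^{-(\mu-1)(l-i)}S_l$ and $V=\sum_{l\ge i}2^{i-l}R_l$. As $\mu\ge2$, we get $U_j^2\le C(V^2+VU_j)$, and so $U_j\le CV$.

By (2.2), the length of $q$ on $I_j$ is at most $CS_j$. Therefore (2.5) holds with $\sigma_i=C\sum_{k\ge i-1}2^{i-k}\rho_k$. By (2.3) and Young's inequality, $\sum\sigma_i^2\le C$.

*Lower bound.* For $\nu\le2$, use Lemma 1.3. For $\nu>2$, take $H=\mathbb C$ as a real space, $Ax=\mathrm i\omega x$ and $u=x_0=1$. Then

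$$x_n=\frac1{n+1}\sum_{k=0}^n\ \prod_{l=k}^{n-1}(1+\mathrm i\omega r_l)^{-1}.$$

Fix $t>0$, put $\omega=\nu M^{-\nu}$ and $n=\lfloor Mt^{1/\nu}\rfloor$, and let $M\to\infty$. Uniformly in $k\le n$,

$$\omega\sum_{l=k}^{n-1}r_l=t-(k/M)^\nu+O(1/M),\qquad\omega^2\sum_{l<n}r_l^2=O(1/M).$$

Consequently $x_n$ tends to

$$f(t)=t^{-1/\nu}e^{-\mathrm it}\int_0^{t^{1/\nu}}e^{\mathrm is^\nu}\,ds.$$

As $t\to\infty$, the integral tends to the nonzero Fresnel value $\Gamma(1+1/\nu)e^{\mathrm i\pi/(2\nu)}$. Hence $|f((k+1)\pi)-f(k\pi)|\ge ck^{-1/\nu}$ for large $k$. For small $\varepsilon$, at least $c\varepsilon^{-\nu}$ of these differences exceed $\varepsilon$. Taking $M$ large gives $\mathcal N(\varepsilon)\ge c\varepsilon^{-\nu}$. ∎

We now show that the growth condition is necessary.

**Theorem 2.4.** *Assume (H), and suppose that (G$_\nu$) holds for no $\nu$. For every integer $M\ge1$ there are a Lipschitz convex function $h\ge0$ on a Euclidean space, with $h(0)=0$, and a unit vector $u=x_0$, such that the sequence (1.1) for $A=\partial h$ has $N_{1/4}(x)\ge M$.*

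**Proof.** *Step 1: many time scales with little anchoring.* For each $\eta>0$, the ratios $\lambda_{m'}/\lambda_m$ are unbounded over the pairs $m<m'$ with $\sum_{m<k\le m'}a_k\le\eta$. Indeed, for large $m$, any interval $[m,n]$ splits into at most $1+(2/\eta)\log(w_n/w_m)$ such intervals. A bound on the ratios would therefore imply (G$_\nu$) for some $\nu$.

For each $m$, only finitely many $m'$ qualify. So there is a sequence of pairs $(m,m')$ along which

$$m\to\infty,\qquad\sum_{m<k\le m'}a_k\to0,\qquad\lambda_{m'}/\lambda_m\to\infty.$$

The notation $o(1)$ refers to this sequence.

Put $L=M^2$, $B=200(L+1)$ and $t_n=\lambda_m+\sum_{m<k\le n}r_k$. Let $k_0=m$. For $1\le i\le L$, let $k_i$ be the first index with $t_{k_i}\ge Bt_{k_{i-1}}$. Write $T_i=t_{k_i}$. We claim that

$$\sum_{m<k\le k_L}a_k=o(1).\tag{2.12}$$

Since $T_i\le BT_{i-1}+r_{k_i}$ and $\{r_n\}$ is nondecreasing, induction gives $T_i\le(2B)^i\max\{\lambda_m,r_{k_i}\}$. Hence

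$$\sum_{k_i<k<k_{i+1}}r_k\le(2B)^L\max\{\lambda_m,r_{k_i}\},\quad0\le i<L.$$

For the indices $k>m'$ in this sum, $a_k\le r_k\min\{1/\lambda_{m'},\,a_m/r_{k_i}\}$. They contribute at most $(2B)^L\max\{\lambda_m/\lambda_{m'},a_m\}=o(1)$ to (2.12). The indices $k\le m'$ and $k_1,\dots,k_L$ also contribute $o(1)$. This proves the claim.

*Step 2: the function.* The Gaussian kernel is positive definite, so there are unit vectors $\xi_0,\dots,\xi_L\in\mathbb R^{L+1}$ with $\langle\xi_i,\xi_l\rangle=e^{-(i-l)^2/L}$. Put $\zeta_i=e^{-i/L}\xi_i$, and let $Z_i$ be the convex cone generated by $\xi_i,\dots,\xi_L$.

For $l\ge i\ge1$ we have $\langle\xi_{i-1}-e^{-1/L}\xi_i,\xi_l\rangle\le0$, with equality when $l=i$. Thus $\zeta_i$ is the metric projection of $\zeta_{i-1}$ onto $Z_i$. Also,

$$\|\zeta_i-\zeta_{i-1}\|\le1,\qquad\|\zeta_{i+M}-\zeta_i\|\ge e^{-1}\sqrt{1-e^{-2}}>\tfrac13,\tag{2.13}$$

whenever the indices lie in $[0,L]$. Define

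$$h=\sum_{i=1}^L\frac2{T_i}\operatorname{dist}(\cdot,Z_i),\qquad u=x_0=\zeta_0.$$

For $0\le i\le L$, the terms with index greater than $i$ have total Lipschitz constant at most $4/(BT_i)$.

*Step 3: the iterates.* Any $v\in\partial h(u)$ has $\lambda_m\|v\|\le4/B$, and $\|y_0-u\|\le r_0\|v\|\le4/B$. Lemma 1.2 with $z_n=u$ gives $\|y_m-\zeta_0\|\le4/B$.

Put $z_m=\zeta_0$. For $k_{i-1}<n\le k_i$, obtain $z_n$ from $z_{n-1}$ by moving a distance $2r_n/T_i$ towards $\zeta_i$, stopping if $\zeta_i$ is reached. Since $T_i-T_{i-1}\ge T_i/2$, we have $z_{k_i}=\zeta_i$.

The vector $(z_{n-1}-z_n)/r_n$ is a subgradient at $z_n$ of the $i$-th term of $h$. The earlier terms have $0$ as a subgradient there, because $z_n\in Z_{i-1}$. So there is $v_n\in\partial h(z_n)$ with $\|z_n-z_{n-1}+r_nv_n\|\le4r_n/(BT_i)$. Lemma 1.2 and (2.12) yield

$$\|y_{k_i}-\zeta_i\|\le\frac{4(L+1)}B+2\sum_{m<k\le k_L}a_k=\frac1{50}+o(1).$$

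The same bound holds for $\|x_{k_i+1}-\zeta_i\|$. By (2.13), the indices $i=0,M,2M,\dots,M^2$ give $M$ fluctuations of size $1/4$. ∎

Theorems 2.1–2.4 combine as follows.

**Corollary 2.5.** *Under (H), $\mathcal N(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if (G$_\nu$) holds for some $\nu$. For every $\nu\ge2$, there are parameters satisfying (H), (G$_\nu$) and $r_n\to\infty$ for which $\mathcal N(\varepsilon)\asymp\varepsilon^{-\max\{3,\nu\}}$.*

For $\alpha_n=1/(n+2)$ we have $w_n=n+1$, and the criterion becomes $r_{2n}=O(r_n)$. For $\alpha_n=1/((n+2)\log(n+2))$, the sequence $w_n$ grows like $\log n$, and the criterion fails for every nondecreasing $\{r_n\}$.

**Remark 2.6.** Theorem 2.1 does not extend to the errors of [13] with a bound depending on them only through $\sum\|e_n\|$. Assume (H) and (G$_\nu$), and fix $L$. For large $m$, we have $r_m\le r_k\le2Kr_m$ when $m\le k<m+L$. On $\mathbb C$, take $Ax=\mathrm i\omega x$ with $\omega=1/(2Kr_m\sqrt L)$, and let $u=x_0=0$. Insert the single error $e_{m+1}=1$ inside the resolvent in (1.1). Then

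$$x_n=\prod_{k=m}^{n-1}\frac{1-\alpha_k}{1+\mathrm i\omega r_k},\quad m<n\le m+L.$$

For large $m$, these points have modulus at least $1/2$. Their argument decreases at each step by between $1/(4K\sqrt L)$ and $1/\sqrt L$. So the number of fluctuations of size $1/2$ is unbounded as $L\to\infty$.

## 3 Applications

Let $h:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a minimizer $z$. For $A=\partial h$, the iteration (1.1) is the error-free form of the minimization method in [13, Theorem 3.1]:

$$y_n=\operatorname*{argmin}_{y\in H}\Big\{h(y)+\frac1{2r_n}\|y-x_n\|^2\Big\},\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\tag{3.1}$$

Here the finite exponents larger than $2$ do not occur.

**Theorem 3.1.** *Assume (H) and (G$_\nu$) for some $\nu$, and let $\|u-z\|\le1$ and $\|x_0-z\|\le1$. Then the sequence (3.1) satisfies*

$$\sum_l\|x_{k_{l+1}}-x_{k_l}\|^2\le C$$

*for all $k_0<k_1<\cdots$. In particular, $N_\varepsilon(x)\le C\varepsilon^{-2}$, and this order is best possible.*

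**Proof.** We use the normalizations and Step 1 of the proof of Theorem 2.1, and assume $\min h=0$. The function $\Phi_t=th+\frac12\|\cdot\|^2$ attains its minimum $\phi(t)$ at $p(t)$. The function $\phi$ is nondecreasing, with values in $[0,1/2]$.

Put $\Delta_n=y_n-y_{n-1}$ and $E_n=\Phi_{\lambda_n}(y_n)-\phi(\lambda_n)\ge0$. By (1.2),

$$-\frac{1-a_n}{a_n}\Delta_n\in\partial\Phi_{\lambda_n}(y_n).$$

The subgradient inequality, tested at $y_{n-1}$ and at $p_n$, gives

$$\frac{\|\Delta_n\|^2}{2a_n}\le\Phi_{\lambda_n}(y_{n-1})-\Phi_{\lambda_n}(y_n)\tag{3.2}$$

and

$$2a_nE_n\le\|y_{n-1}-p_n\|^2-\|y_n-p_n\|^2.\tag{3.3}$$

For $n_j<n\le n_{j+1}$, (2.3) gives

$$\|y_{n-1}-p_n\|^2\le\|y_{n-1}-p_{n-1}\|^2+2\rho_j\|p_n-p_{n-1}\|.$$

Summing (3.3) over these $n$, we get $\sum a_nE_n\le\frac32\rho_j^2$. By (2.2), each interval $(n_j,n_{j+1}]$ contains an index with $E_n\le C\rho_j^2$. Fix one in each interval. Starting from the first, select successively the next of these indices at which $\lambda_n$ has at least doubled. This produces $m_0<m_1<\cdots$ with

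$$m_0\le n_1,\qquad2\le\lambda_{m_{i+1}}/\lambda_{m_i}\le C,\qquad\sum_iE_{m_i}\le C.$$

Fix $i$ and put $t=\lambda_{m_i}/2$. For $n\ge m_i$ and $h(y)<\infty$, the quantity

$$Q_n(y)=\frac{\Phi_{\lambda_n}(y)-\phi(t)}{\lambda_n-t}=h(y)+\frac{\Phi_t(y)-\phi(t)}{\lambda_n-t}$$

is nonnegative and nonincreasing in $n$. Thus (3.2) implies

$$\frac{\|\Delta_n\|^2}{2a_n\lambda_n}\le Q_{n-1}(y_{n-1})-Q_n(y_n),\quad n>m_i.$$

Summing, we obtain

$$\sum_{m_i<n\le m_{i+1}}\frac{\|\Delta_n\|^2}{a_n}\le2\lambda_{m_{i+1}}Q_{m_i}(y_{m_i})\le C\big(E_{m_i}+\phi(\lambda_{m_i})-\phi(\lambda_{m_i}/2)\big).$$

The intervals $(\lambda_{m_i}/2,\lambda_{m_i})$ are disjoint, so $\sum_n\|\Delta_n\|^2/a_n\le C$. If $\ell_j$ is the length of $y$ on $I_j$, then (2.2) and the Cauchy–Schwarz inequality give $\sum\ell_j^2\le C$.

Now consider $\sum_l\|y_{k_{l+1}}-y_{k_l}\|^2$. The intervals $[k_l,k_{l+1}]$ contained in a single block contribute at most $\sum\ell_j^2$. For any other interval, with $k_l\in I_j$ and $k_{l+1}\in I_{j'}$,

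$$\|y_{k_{l+1}}-y_{k_l}\|^2\le3\big(\rho_j^2+\rho_{j'}^2+\|p_{k_{l+1}}-p_{k_l}\|^2\big).$$

Each block occurs at most twice in this way. By (2.3) and Lemma 1.1, these intervals also contribute at most $C$. Inequality (2.1) transfers the bound to $x$, and Lemma 1.3 shows that the order $\varepsilon^{-2}$ is attained. ∎

**Theorem 3.2.** *Assume (H), and suppose that (G$_\nu$) holds for no $\nu$. For every nonincreasing $\Psi:(0,1/8]\to\mathbb N$, there are a proper convex lower semicontinuous function $h$ on $\ell_2$, minimized at $0$, and a point $u=x_0$ of norm at most one, such that (3.1) satisfies*

$$N_\varepsilon(x)\ge\Psi(\varepsilon),\quad0<\varepsilon\le1/8.$$

**Proof.** For $k\ge1$, let $H_k$, $h_k$, $u_k$ be given by Theorem 2.4 with $M\ge\Psi(2^{-k-3})$. On the Hilbert sum $\bigoplus_kH_k\cong\ell_2$, put

$$h(x)=\sum_k4^{-k}h_k(2^kx^{(k)}),\qquad u=(2^{-k}u_k)_{k\ge1}.$$

The function $h$ is nonnegative, convex and lower semicontinuous, with $h(0)=0$. Its proximal mappings act componentwise, so the $k$-th component of (3.1) is $2^{-k}$ times the sequence for $h_k$ and $u_k$. If $2^{-k-3}<\varepsilon\le2^{-k-2}$, this component alone gives $N_\varepsilon(x)\ge\Psi(2^{-k-3})\ge\Psi(\varepsilon)$. ∎
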